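# Fast Numerical Evaluation of Univariate Randomized Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of evaluating expected-runtime recurrences at an argument $n$ given in binary. The recurrence language of Chatterjee, Fu and Murhekar combines decrements, rounded halvings, and averages over linearly many earlier values. Dynamic programming for it takes time exponential in the length of $n$. We show that, for every fixed univariate or separable bivariate recurrence of this language with rational coefficients, the solution can be computed to $p$ significant bits in time polynomial in $p$ and the bit length of the arguments. This includes the textbook recurrence for Quick-Select, whose solution we show is neither P-recursive nor 2-regular. It follows that leading asymptotic constants are polynomial-time computable when the recurrence contains an average and its solution grows like a power of $n$ with larger exponent than the toll. The result does not extend to interacting parameters unless $\mathrm{FP}=\#\mathrm P$: evaluation is $\#\mathrm P$-hard for one fixed, polynomially bounded system of mutually recursive bivariate recurrences.

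## 1 Introduction

*Recurrences for expected-runtime analysis.* A recursive algorithm that picks a random pivot leads to a recurrence with an average over many smaller arguments. Chatterjee, Fu and Murhekar [5] designed a language in which such averages can be freely combined with the calls $T(n-1)$, $T(\lfloor n/2\rfloor)$ and $T(\lceil n/2\rceil)$. They gave an algorithm that synthesizes logarithmic, linear and almost-linear upper bounds for it.

*Finite behaviour.* In [5], individual values $T(n)$ are regarded as easy, because dynamic programming finds them in $O(n)$ arithmetic steps. However, $n$ has only about $\log_2 n$ bits, so this procedure is exponential in its input. For a pure halving recurrence, $O(\log n)$ earlier values suffice. Once an average is present, $T(n)$ depends on all earlier values. We ask whether they must be visited.

*Challenges.* Fast evaluation has been studied for 2-regular sequences, which arise from halving, and for P-recursive sequences, which arise from decrements and full averages. The language of [5] leaves both classes already for Randomized-Search and Quick-Select. The generating functions of these two examples have the unit circle as a natural boundary (Proposition 1). Moreover, an asymptotic formula with a fixed error term cannot deliver arbitrary precision at a given $n$.

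*Analysis problem.* We fix a recurrence with nonnegative rational coefficients. Given $n$ in binary and a precision $p$, we want $T(n)$ with relative error at most $2^{-p}$.

*Our contributions.*

1. *Efficient algorithm.* We solve the problem deterministically in time polynomial in $\log n+p$ for every univariate recurrence, whatever its growth. Separable bivariate recurrences follow (Theorem 2). Mutual recursion in one variable is also covered, provided that the matrix of decrement coefficients has spectral radius below one (Theorem 1).
2. *Leading constants.* Suppose that the recurrence contains an average, has characteristic exponent $\alpha>0$, and has toll $O(n^\beta)$ with $\beta<\alpha$. Then $p$ bits of $\lim T(n)/n^\alpha$ can be computed in time polynomial in $p$ (Theorem 3).
3. *Hardness.* If one random index may be subtracted from two parameters, then evaluation is $\#\mathrm P$-hard for a fixed mutually recursive system without decrement calls (Theorem 4).

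*Novelty and technical contribution.* We compute how often the recursion started at $n$ visits each smaller argument, and then sum the toll against these weights. In this direction rounding does little harm, because the formula for the weights changes only near $n,n/2,n/4,\dots$. After $1/m$ is replaced by a piecewise polynomial, the weights are exactly piecewise polynomial and have a description of polynomial size. Technical proofs are in the appendix.

## 2 Recurrence Relations

We write $\mathbb N$ for the positive integers. The letter $C$ and the constants in $O(\cdot)$ depend only on the recurrence.

### 2.1 Univariate Randomized Recurrences

**Calls.** For a sequence $x:\mathbb N\to\mathbb R$ and $n\ge2$, the five calls of [5] are

$$E_1x(n)=x(n-1),\qquad E_2x(n)=x(\lfloor n/2\rfloor),\qquad E_3x(n)=x(\lceil n/2\rceil),$$

$$E_4x(n)=\frac1n\sum_{j=1}^{n-1}x(j),\qquad E_5x(n)=\frac1n\Big(\sum_{j=\lceil n/2\rceil}^{n-1}x(j)+\sum_{j=\lfloor n/2\rfloor}^{n-1}x(j)\Big).$$

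We put $E_ix(1)=0$.

**Tolls.** A *toll* $g$ has a positive rational value at $1$. For $n\ge2$ it is a nonzero combination of $1,\ n,\ \ln n,\ n\ln n,\ 1/n$ with nonnegative rational coefficients. Thus $1/(Cn)\le g(n)\le Cn^2$.

**Recurrences.** A *univariate recurrence* is an equation

$$T=g+KT,\qquad K=\sum_{i=1}^5a_iE_i,\qquad a_i\in\mathbb Q_{\ge0}.\tag{1}$$

Every call decreases the argument, so the solution is unique. These are the recurrences of [5] with rational data, except that we also admit coefficients between $0$ and $1$.

**Systems.** In a *system*, $T$ is a finite vector of sequences, $g$ is a vector of tolls, and each $a_i$ is a nonnegative rational matrix $A_i$. The system is *damped* if $A_1$ has spectral radius less than $1$. Every system without decrement calls is damped.

### 2.2 Motivating Classical Examples

*Example 1 (Randomized-Search and Quick-Select).* In [5], the expected runtimes of these algorithms are bounded by the solutions of

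$$T(n)=6+E_5T(n)\qquad\text{and}\qquad T(n)=4+2n+E_5T(n),$$

both with $T(1)=1$. ∎

*Example 2 (Mixed splitting).* A procedure that recurses once on half of its input and once on a part of uniformly random size gives $T(n)=1+E_2T(n)+E_4T(n)$. ∎

A sequence is *P-recursive* if it satisfies a linear recurrence of fixed order with polynomial coefficients. It is *2-regular* if its subsequences $n\mapsto T(2^kn+r)$, $0\le r<2^k$, span a space of finite dimension.

**Proposition 1.** *For both recurrences of Example 1, the series $\sum_nT(n)z^n$ has the unit circle as a natural boundary, and $T$ is neither P-recursive nor 2-regular.*

### 2.3 Bivariate Randomized Recurrences

In a *separable* bivariate recurrence, the first parameter never changes. Its solution is $h(n)T(m)$, where $h$ is a nonnegative combination of $1,\ \ln n,\ n,\ n\ln n$ and $T$ solves a univariate recurrence [5, Sect. 4.2].

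A *coupled system* defines finitely many functions on $\mathbb N^2$. Each equation has toll $1$ or $nm$, plus calls of two kinds:

- a call that halves one argument, rounding up or down, and is omitted when that argument is $1$;
- a *diagonal average* $\frac1n\sum_{j=1}^{\min(n,m)-1}X(n-j,m-j)$.

Diagonal averages occur when Quick-Select is analysed by array length and rank, since discarding the $j$ smallest elements lowers both by $j$.

## 3 The Evaluation Problem

For a fixed recurrence, or a fixed component of a fixed system, the problem is as follows.

- *Input:* the argument or arguments in binary, and $p\in\mathbb N$ in unary.
- *Output:* integers $M,e$ in binary such that $M2^e$ approximates the solution with relative error at most $2^{-p}$.

Time is measured in bit operations. Floating-point output is needed because (1) can have exponentially large solutions. For a polynomially bounded solution, increasing $p$ by $O(\log n)$ gives absolute error $2^{-p}$.

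## 4 The Evaluation Algorithm

*Main ideas.* Write $\langle\mu,x\rangle=\sum_m\mu(m)x(m)$, and let $\mu_0$ be the indicator function of $n$. Unrolling (1) gives

$$T(n)=\sum_{t\ge0}\langle (K^*)^t\mu_0,\ g\rangle,\tag{2}$$

where $K^*$ is the transpose of $K$. We introduce a class of succinct functions that contains $\mu_0$ and is preserved by a close approximation of $K^*$. For a damped system, $O(\log n+p)$ terms of (2) suffice.

**Simple functions.** Fix $n$ and let $\ell$ be its bit length. Put

$$Y=\{n/2^k:k\ge0\}\cup\{2^\ell/2^k:k\ge0\}.$$

For $r\in\mathbb N$, let $B_r$ be the set of positive integers within distance $r$ of a point of $Y$. Then $|B_r|=O(\ell r)$, and $Y$ is closed under halving.

**Definition 1.** A function $\mu:\mathbb N\to\mathbb Q$ is *$r$-simple* if it vanishes beyond $n$ and agrees with a polynomial of degree less than $r$ on each integer interval disjoint from $B_r$. Its *table* is the list of its values on $B_{2r}$.

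An $r$-simple function is $r'$-simple for every $r'\ge r$. Sums of $r$-simple functions are $r$-simple. The product of an $r$-simple and an $r'$-simple function is $(r+r')$-simple.

**Lemma 1.** *Any value of an $r$-simple function, and its sum over any subinterval of $[1,n]$, can be computed exactly in time polynomial in $\ell$, $r$ and the size of its table.*

**Lemma 2.** *Given $P\ge\ell$, one can compute in time polynomial in $P$ the tables of $O(P)$-simple functions $\rho$ and $\tilde g$ such that*

$$|m\rho(m)-1|\le2^{-P},\qquad|\tilde g(m)/g(m)-1|\le2^{-P}\qquad(1\le m\le n).$$

*All their values have a common denominator whose length is polynomial in $P$.*

**Transposed calls.** Let $\tilde E_i$ be $E_i$ with the factor $1/m$ at argument $m$ replaced by $\rho(m)$. For $\mu$ vanishing beyond $n$, let $\mu^\circ$ be $\mu$ with its value at $1$ set to zero, and put $W(j)=\sum_{m\ge j}\rho(m)\mu^\circ(m)$. Exchanging the order of summation gives $\langle\mu,\tilde E_ix\rangle=\langle\tilde E_i^*\mu,x\rangle$, where:

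| $i$ | $\tilde E_i^*\mu(j)$ |
|---|---|
| 1 | $\mu^\circ(j+1)$ |
| 2 | $\mu^\circ(2j)+\mu^\circ(2j+1)$ |
| 3 | $\mu^\circ(2j-1)+\mu^\circ(2j)$ |
| 4 | $W(j+1)$ |
| 5 | $2W(j+1)-W(2j+1)-W(2j+2)$ |

No floor or ceiling remains in these formulas, which leads to the following closure property.

**Lemma 3.** *Let $\mu$ be $r$-simple and $\rho$ be $r_0$-simple. Then each $\tilde E_i^*\mu$, and the tail sum $j\mapsto\sum_{m\ge j}\mu(m)$, is $(r+r_0+2)$-simple. Their tables are computable in polynomial time from those of $\mu$ and $\rho$.*

*Example 3.* In the Randomized-Search recurrence, $(K^*)^t\mu_0(j)$ is the probability that the $t$-th call has argument $j$. For $t=1$ it equals $2/n$ on $\lceil n/2\rceil\le j<n$. For $t=2$ it is a combination of harmonic sums whose formula changes only near $n/4$, $n/2$ and $n$. ∎

### 4.1 Algorithm for Damped Systems

**Lemma 4.** *For a damped system there are $s\in\mathbb N$ and $\theta<1$ such that every component of $K^tg(m)$ is at most $C\theta^tm^s$, for all $t\ge0$ and $m\ge1$.*

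**Algorithm** *DampedEval*:

1. *Parameters.* Set $\tau=C_0(\ell+p)$ and $P=\tau+p+3$, where $C_0$ is a sufficiently large integer depending on the system.
2. *Approximation.* Compute $\rho$ and the components of $\tilde g$ by Lemma 2.
3. *Propagation.* Let $\mu_0$ be the indicator of $n$ in the requested component and zero in the others. Compute the tables of $\mu_{t+1}=\sum_iA_i^\top\tilde E_i^*\mu_t$ for $t<\tau$.
4. *Summation.* Compute $\sum_{t\le\tau}\langle\mu_t,\tilde g\rangle$ exactly, and round it to $p+3$ significant bits.

**Theorem 1.** *For every fixed damped system, DampedEval solves the evaluation problem in time polynomial in $\log n+p$.*

*Proof.* Before rounding, the output is the requested component of $\sum_{t\le\tau}\tilde K^t\tilde g(n)$, where $\tilde K=\sum_iA_i\tilde E_i$. All entries of $K$ and $g$ are nonnegative, and each has been changed by a factor in $[1-2^{-P},1+2^{-P}]$. Since $(\tau+1)2^{-P}\le2^{-p-3}$, this sum approximates $\sum_{t\le\tau}K^tg(n)$ with relative error at most $2^{-p-2}$.

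By Lemma 4, the omitted terms add up to $O(\theta^\tau n^s)$. Each component of $T(n)$ is at least $1/(Cn)$. Hence, for large $C_0$, truncation also has relative error at most $2^{-p-2}$. So does rounding, and the total error is below $2^{-p}$.

By Lemma 3, each $\mu_t$ is $O(\tau P)$-simple, so its table has $O(\ell(\ell+p)^2)$ entries. The entries of $\tilde K$ have a common denominator $Q$ of polynomial length, and its row sums are bounded by a constant $C$. Thus every value of $\mu_t$ is at most $C^t$ and has denominator dividing $Q^t$. All tables therefore have polynomial size, and Lemmas 1–3 give the time bound. ∎

### 4.2 Algorithm for All Univariate Recurrences

Theorem 1 covers (1) when $a_1<1$. Put $a=a_1$ and $w=a_4+2a_5$. Two cases remain.

*Case 1: $a=1$ and $w=0$.* Let $\Sigma$ be the prefix-sum operator and $K'=a_2E_2+a_3E_3$. Then

$$T=\sum_{t\ge0}(\Sigma K')^t\,\Sigma g.$$

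By induction on $t\ge1$, every sequence $(\Sigma K')^tx$ vanishes on $[1,2^{t-1}]$. So only the terms with $t\le\ell$ contribute to $T(n)$. The transpose of $\Sigma$ is the tail sum, and Lemma 3 lets us propagate $\mu_0$ as before. The row sums are now $O(n)$, which still gives values of polynomial length. Only $g$ is approximated, so $P=\ell+p+3$ suffices.

*Case 2: $a>1$, or $a=1$ and $w>0$.* Here $T$ grows so fast that arguments up to $\lceil n/2\rceil$ hardly contribute to $T(n)$. We compare $T$ with the explicit sequence

$$\Lambda(n)=\sum_{k=0}^n\binom nk\prod_{i=1}^k\Big(a-1+\frac wi\Big).$$

**Lemma 5.** *In Case 2 there is $c>0$ such that, uniformly for $n\ge N\ge1$,*

$$\frac{T(n)}{\Lambda(n)}=\frac{T(N)}{\Lambda(N)}\Big(1+O(2^{-c\sqrt N})\Big).$$

**Lemma 6.** *In Case 2, $\Lambda(n)$ can be computed with relative error $2^{-p}$ in time polynomial in $\log n+p$.*

Take $N=C_1p^2$ with $C_1$ a large integer. Dynamic programming with the toll of Lemma 2 gives $T(1),\dots,T(N)$ to $p+O(1)$ bits in polynomial time. If $n\le N$, we are done. Otherwise we compute $\Lambda(n)$ and $\Lambda(N)$ to $p+O(1)$ bits and output $\Lambda(n)T(N)/\Lambda(N)$.

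For a separable bivariate recurrence, we evaluate the two factors of $h(n)T(m)$ and multiply. We have proved our main result.

**Theorem 2.** *For every fixed univariate or separable bivariate recurrence with nonnegative rational coefficients, the evaluation problem is solvable in deterministic polynomial time.*

### 4.3 Algorithm for Leading Constants

The *characteristic function* of (1) is

$$\chi(s)=a_1+(a_2+a_3)2^{-s}+a_4\int_0^1y^s\,dy+2a_5\int_{1/2}^1y^s\,dy.$$

Suppose $\chi(\alpha)=1$ and the toll has smaller exponent than $\alpha$. Substituting $\kappa n^\alpha$ into (1) and comparing leading terms then says nothing about $\kappa$, because $\kappa$ cancels. Fast evaluation recovers it.

**Theorem 3.** *Fix a univariate recurrence with $a_4+a_5>0$. Suppose that $\chi(\alpha)=1$ for some $\alpha>0$, and that $g(n)=O(n^\beta)$ for some $\beta<\alpha$. Then $\kappa=\lim T(n)/n^\alpha$ exists, is positive, and can be computed within $2^{-p}$ in time polynomial in $p$.*

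The algorithm evaluates $T$ at one argument of $O(p)$ bits. The theorem applies with $\alpha=1$ to Example 2 and to $T(n)=1+\frac43E_5T(n)$.

## 5 Hardness for Coupled Bivariate Recurrences

By Theorem 1, mutual recursion with halvings and averages is easy in one variable. In two variables, a single diagonal average makes it hard.

**Theorem 4.** *There is a fixed coupled system, with one diagonal average and all components bounded by $2nm$, for which the evaluation problem is $\#\mathrm P$-hard under polynomial-time Turing reductions. Precision $p=O(\log(nm))$ suffices.*

The proof (Appendix E) passes to finite differences. There a floor call tests for the binary digit $1$, and a ceiling call tests for the digit $0$. The two parameters therefore act as two reading heads. The diagonal average places both heads on the same word and sums over all words.

## 6 Related Work

The closest work is [5], which supplies the language, the examples and the separable reduction. Master theorems [1, 7, 12] determine orders of growth and, in some cases, leading terms. Hwang, Janson and Tsai [8] give exact identities for pure halving recurrences. None of these gives a polynomial-time evaluation algorithm for the language of [5]. The convergence in Theorem 3 is an application of classical renewal theory [3], and our contribution there is the complexity bound.

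Terms of 2-regular sequences are obtained from $O(\log n)$ matrix products [2]. Terms of P-recursive sequences can be computed in about $\sqrt n$ arithmetic operations [6], and van der Hoeven [15] studies their numerical evaluation for large $n$ and $p$ in the Fuchsian case. By Proposition 1, Example 1 lies outside both classes. We know of no earlier algorithm for it that is polynomial in $\log n+p$.

Two ingredients of our algorithm are borrowed. Formula (2) is the usual expression of an expected cost through an occupation measure. Repeated summation of polynomials is the known way to count binary partitions in polylogarithmic time, and Case 1 adapts it. See Pak [9, Sects. 1.2 and 2.5] for such questions and for the view of a fast algorithm as a formula. Our addition is a class of functions closed under all five transposed calls.

Parfenov and Vyalyi [10] prove hardness results for other recurrence-evaluation problems. Checking computation histories is a classical use of multi-head automata, a model studied in [11]. Theorem 4 realizes this check by positive recurrences without parity tests.

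## 7 Conclusion

Every fixed univariate or separable bivariate recurrence of [5] with rational coefficients can be evaluated to any precision in polynomial time, while coupled systems can be $\#\mathrm P$-hard. We have not optimized the exponent or implemented the algorithm. Two questions remain open. First, does Theorem 2 survive the addition of calls such as $T(\lfloor2n/3\rfloor)$, whose transposes still involve rounding? Second, does Theorem 4 hold for a single equation?

## Appendix A. Proof for Section 2.2

**Proof of Proposition 1.** Since $E_5T(n)$ is an average of $n$ terms, $T(n)\ge6+\min_{\lfloor n/2\rfloor\le j<n}T(j)$. Taking lower limits gives $T(n)\to\infty$. By Lemma 4, $T$ is polynomially bounded. So $F(z)=\sum_nT(n)z^n$ has radius of convergence $1$, and $(1-x)F(x)\to\infty$ as $x\uparrow1$.

Multiply the recurrence by $n$ and subtract the same identity at $n-1$. For $n\ge3$ this gives

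$$nT(n)=(n+1)T(n-1)-T\big(\lfloor\tfrac{n-1}2\rfloor\big)+ng(n)-(n-1)g(n-1).$$

Multiplying by $z^{n-1}$ and summing, we obtain

$$(1+z)F(z^2)=2F(z)-(1-z)F'(z)+H(z),\tag{3}$$

where $H$ is rational with no finite pole other than $1$.

If $F$ were analytic at $-1$, the left side of (3) would stay bounded as $z\downarrow-1$. This contradicts $(1-x)F(x)\to\infty$. If $F$ is analytic at a point $\zeta\ne\pm1$ of the unit circle, then (3) shows that it is analytic at $\zeta^2$. By induction, every primitive $2^k$-th root of unity with $k\ge1$ is singular. These points are dense in the circle.

The generating function of a P-recursive sequence satisfies a linear differential equation with polynomial coefficients [13], and so has finitely many singularities. Hence $T$ is not P-recursive.

If $T$ were 2-regular, the series $F(z^{2^k})$, $k\ge0$, would span a finite-dimensional space over $\mathbb C(z)$ [4]. Adjoin $1$ to this space. Substituting $z^{2^k}$ into (3) shows that the enlarged space is closed under differentiation. Then $F$ would again satisfy such a differential equation, a contradiction. ∎

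## Appendix B. Proofs of Lemmas 1–4

**Proof of Lemma 1.** The values on $B_r$ are in the table. Consider a maximal interval of $[1,n]\setminus B_r$, starting at $j_0$. Since $1\in B_r$, we have $j_0-1\in B_r$. Thus the first $r$ points of the interval, or all its points if it is shorter, lie in $B_{2r}$.

If the interval is longer, these values give the forward differences $\Delta^k\mu(j_0)$ for $k<r$. Within the interval,

$$\mu(j_0+i)=\sum_{k<r}\Delta^k\mu(j_0)\binom ik,\qquad\sum_{0\le i<h}\mu(j_0+i)=\sum_{k<r}\Delta^k\mu(j_0)\binom h{k+1}.$$

There are at most $|B_r|$ such intervals, and all numbers involved have polynomial length. ∎

**Proof of Lemma 2.** For $m\le n$ with $2^k\le m<2^{k+1}$, put $z=1-m/2^{k+1}\in(0,\frac12]$. Define

$$\rho(m)=2^{-k-1}\sum_{0\le i<P}z^i=\frac{1-z^P}m.$$

In the identity $\ln m=(k+1)\ln2-\sum_{i\ge1}z^i/i$, keep $P+2$ terms of the series and replace $\ln2$ by a dyadic rational within $2^{-P-2}/\ell$. The error is at most $2^{-P-1}$, which is less than $2^{-P}\ln m$ for $m\ge2$.

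Substitute both approximations into $g$, keep $\tilde g(1)=g(1)$, and set both functions to zero beyond $n$. The relative error bound is preserved because $g$ has nonnegative coefficients.

A subinterval of $[1,n]$ disjoint from $B_r$ contains no power of two, so $k$ is constant on it. Both functions are therefore $(P+4)$-simple. A common denominator is a constant times $(P+2)!\,2^{O(\ell P)}$. ∎

**Proof of Lemma 3.** The tail sum of an $r$-simple function is $(r+1)$-simple, because on an interval disjoint from $B_r$ its differences form a polynomial of degree less than $r$. The function $\mu^\circ$ is $r$-simple because $1\in B_r$. Hence $\mu^\circ$ and $W$ are $r'$-simple for $r'=r+r_0+1$.

It remains to show that, if $\nu$ is $r'$-simple, then $j\mapsto\nu(j+1)$ and $j\mapsto\nu(2j+e)$ for $-1\le e\le2$ are $(r'+1)$-simple. These functions vanish beyond $n$. Let $I$ be a finite interval disjoint from $B_{r'+1}$. Then $I+1$ is disjoint from $B_{r'}$, which settles the first function.

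Every integer $m$ in $[2\min I-1,\ 2\max I+2]$ satisfies $|m-2j|\le2$ for some $j\in I$. If $|m-y|\le r'$ with $y\in Y$, then $|j-y/2|\le r'/2+1$. This is impossible, since $y/2\in Y$ and $j\notin B_{r'+1}$. So $\nu$ is a single polynomial of degree less than $r'$ on that whole interval, and $\nu(2j+e)$ is such a polynomial on $I$.

Each entry of the new tables is obtained by Lemma 1. ∎

**Proof of Lemma 4.** The vector $v=(I-A_1)^{-1}\mathbf1$ is positive, and $A_1v=v-\mathbf1\le\theta_0v$ for some $\theta_0<1$. Let $\varphi(m)=m^s$. We have $\lceil m/2\rceil\le2m/3$ for $m\ge2$. Comparing sums with integrals gives

$$E_1\varphi\le\varphi,\qquad E_2\varphi,\ E_3\varphi\le(2/3)^s\varphi,\qquad E_4\varphi\le\frac\varphi{s+1},\qquad E_5\varphi\le\frac{2\varphi}{s+1}.$$

For a large enough $s\ge2$ it follows that $K(\varphi v)\le\theta\varphi v$ with $\theta<1$. Also $g\le C\varphi v$. Since $K$ is monotone, $K^tg\le C\theta^t\varphi v$. ∎

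## Appendix C. Proofs for Section 4.2

**Proof of Lemma 5.** Put $S(n)=\sum_{j=1}^nT(j)$ and $V(n)=\sum_{j=0}^n\Lambda(j)$. Pascal's rule and the identity $\frac1n\sum_{0\le j<n}\binom jk=\frac1{k+1}\binom{n-1}k$ give

$$\Lambda(n)=a\Lambda(n-1)+\frac wnV(n-1).\tag{4}$$

Call a sequence *negligible* if it is $O(2^{-c\sqrt n})$ for some $c>0$. Polynomial multiples and tail sums of negligible sequences are negligible.

*Growth.* Let $X$ be $T$ or $\Lambda$. Then $X(m)\ge aX(m-1)$, so $X$ is nondecreasing. If $a>1$, it doubles within $O(1)$ steps. If $w>0$, then for $k<m\le2k$,

$$X(m)-X(m-1)\ge\frac wm\sum_{j=\lceil m/2\rceil}^{m-1}X(j)\ge\frac{w(m-k)}{2k}X(k).$$

Thus $X(k+h)\ge(1+wh^2/(4k))X(k)$ for $h\le k$, and from any large $k$ the sequence doubles within $O(\sqrt k)$ steps. In both cases $X(\lceil n/2\rceil)/X(n)$ is negligible, and hence so is $1/X(n)$.

*Residual.* For $n\ge2$, define $R(n)$ by

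$$T(n)=aT(n-1)+\frac wnS(n-1)+R(n).\tag{5}$$

By (1) and monotonicity, $|R(n)|\le g(n)+(a_2+a_3+a_5)T(\lceil n/2\rceil)$. So $\varepsilon(n)=|R(n)|/T(n)$ is negligible.

*Comparison.* Let

$$D(n)=T(n)V(n)-\Lambda(n)S(n)=T(n)V(n-1)-\Lambda(n)S(n-1).$$

By (4) and (5), $D(n)=aD(n-1)+R(n)V(n-1)$. Since $T(n)\ge aT(n-1)$ and $V(n-1)\le n\Lambda(n)$,

$$\frac{|D(n)|}{T(n)}\le\frac{|D(n-1)|}{T(n-1)}+n\varepsilon(n)\Lambda(n).$$

Iterate down to $h=\lceil n/2\rceil$ and use $|D(h)|\le(h+1)T(h)\Lambda(h)$. This gives

$$\eta(n):=\frac{|D(n)|}{T(n)\Lambda(n)}\le(h+1)\frac{\Lambda(h)}{\Lambda(n)}+\sum_{h<m\le n}m\varepsilon(m),$$

so $\eta$ is negligible. Again by (4) and (5),

$$T(n)\Lambda(n-1)-\Lambda(n)T(n-1)=R(n)\Lambda(n-1)-\frac wnD(n-1).$$

Divide by $T(n)\Lambda(n-1)$ and write $y=T/\Lambda$. We get

$$|1-y(n-1)/y(n)|\le\varepsilon(n)+w\,\eta(n-1).$$

Thus $\ln y(n)-\ln y(n-1)$ is negligible. Summing from $N+1$ to $n$ proves the lemma. ∎

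**Proof of Lemma 6.** Let $b_k>0$ be the $k$-th summand of $\Lambda(n)$, so $b_0=1$. The ratio

$$\frac{b_k}{b_{k-1}}=\frac{n+1-k}k\Big(a-1+\frac wk\Big)$$

decreases in $k$. Hence $(b_k)$ is unimodal, and binary search finds an index $k_0$ of a largest term. Let $P=\ell+p+C_2$ with $C_2$ a large integer.

We have

$$\ln b_k=\sum_{i=1}^k\big[\ln(n+1-i)+\ln((a-1)i+w)-2\ln i\big].$$

After clearing a fixed denominator, each logarithm is taken at an affine function of $i$ with integer values in $[1,Cn]$. Approximate these logarithms as in the proof of Lemma 2, with $O(P)$ terms, and take partial sums. This gives a function $\lambda$ with $|\lambda(k)-\ln b_k|\le2^{-P}$ on $[0,n]$. It is an explicit rational polynomial of degree $O(P)$ on each of $O(\ell)$ intervals, with coefficients of polynomial length.

The function $d(k)=\lambda(k)-\lambda(k_0)$ is within $2^{1-P}\le\frac12$ of $\ln(b_k/b_{k_0})$. We find an interval $J\ni k_0$ as follows. If $d(n)\ge-P$, its right end is $n$. Otherwise bisection finds $k\ge k_0$ with $d(k)\ge-P>d(k+1)$, and $k$ is the right end. The left end is found symmetrically. By unimodality, $-P-1\le d\le1$ on $J$, and $b_k\le e^{1-P}b_{k_0}$ outside $J$.

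A Taylor polynomial $\Pi$ of degree $O(P)$ approximates $\exp$ within $2^{-P}$ on $[-P-1,1]$. The composition $\Pi(d(k))$ is piecewise polynomial of degree $O(P^2)$, so it can be summed exactly over $J$ in polynomial time. This sum differs by $O(n2^{-P})$ from $\Lambda(n)/b_{k_0}$, which is at least $1$.

Finally, $b_{k_0}=e^{\lambda(k_0)}(1+O(2^{-P}))$ and $|\lambda(k_0)|=O(n\ell)$. Subtracting a suitable integer multiple of $\ln2$ from $\lambda(k_0)$ and applying the exponential series gives $b_{k_0}$ in floating-point form. ∎

## Appendix D. Proof for Section 4.3

We use the renewal theorem with exponential remainder [3, Sect. VII.2]:

> Let $\nu$ be a probability measure on $(0,\infty)$ with a nonzero absolutely continuous part and a finite exponential moment. Let $\psi$ be measurable with $|\psi(t)|\le Ce^{-\delta t}$ for some $\delta>0$. Then the locally bounded solution of $\Phi(t)=\psi(t)+\int_{[0,t]}\Phi(t-u)\,\nu(du)$ satisfies $\Phi(t)=\kappa+O(e^{-\epsilon t})$ for some $\kappa$ and some $\epsilon>0$.

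**Proof of Theorem 3.** Since $a_4+a_5>0$, the function $\chi$ is strictly decreasing. We may increase $\beta$, keeping $\beta<\alpha$, so that $\beta>\max(\alpha-1,0)$ and $a_1+(a_2+a_3)2^{-\beta}<1$.

*Order of growth.* For $s\ge0$, applying $K$ to $n^s$ gives $\chi(s)n^s+O(n^{s-1})$. The positive sequences $h_+=2n^\alpha-n^\beta$ and $h_-=n^\alpha+n^\beta$ therefore satisfy

$$h_\pm-Kh_\pm=\pm(\chi(\beta)-1+o(1))\,n^\beta.$$

Since $\chi(\beta)>1$, induction gives $h_-/C\le T\le Ch_+$ for large $C$. Thus $T=\Theta(n^\alpha)$.

*Increments.* Let $d(n)=|T(n+1)-T(n)|$. The increments of $E_4T$ and $E_5T$ are $O(n^{\alpha-1})$. So for $n\ge2$,

$$d(n)\le a_1d(n-1)+(a_2+a_3)\,d(\lfloor n/2\rfloor)+O(n^\beta).$$

By the choice of $\beta$, induction gives $d(n)=O(n^\beta)$.

*Renewal equation.* Put $\bar T(x)=T(\lfloor x\rfloor)$ for real $x\ge1$, and $\bar T(x)=0$ for $x<1$. For $x\ge1$, the two estimates above turn (1) into

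$$(1-a_1)\bar T(x)=(a_2+a_3)\bar T(x/2)+a_4\int_0^1\bar T(xy)\,dy+2a_5\int_{1/2}^1\bar T(xy)\,dy+O(x^\beta).$$

Hence $\Phi(t)=e^{-\alpha t}\bar T(e^t)$ solves a renewal equation with $\psi(t)=O(e^{-(\alpha-\beta)t})$. The measure $(1-a_1)\nu$ consists of an atom of mass $(a_2+a_3)2^{-\alpha}$ at $\ln2$ and the density $(a_4+2a_5\mathbf1_{u\le\ln2})e^{-(\alpha+1)u}$. The equation $\chi(\alpha)=1$ says that $\nu$ has mass $1$. The quoted theorem gives

$$T(n)/n^\alpha=\kappa+O(n^{-\epsilon}),$$

and $\kappa>0$ because $T=\Theta(n^\alpha)$.

*Algorithm.* Since $\chi$ is elementary and $\chi'(\alpha)<0$, the root $\alpha$ can be computed to $O(p)$ bits in polynomial time. Choose $k=O(p)$ so that the error term at $n=2^k$ is below $2^{-p-1}$. Then compute $T(2^k)2^{-k\alpha}$ within $2^{-p-1}$ by Theorem 2. ∎

## Appendix E. Proof for Section 5

**Proof of Theorem 4.** We reduce from counting the satisfying assignments of a Boolean formula, which is $\#\mathrm P$-complete [14].

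*Computation histories.* Fix a one-tape Turing machine that writes a guessed assignment on its tape, checks it deterministically, and then repeats its halting configuration. From a formula we can compute polynomially bounded numbers $s,t\ge1$ and an initial configuration word $\gamma_0$ of length $s$ with the following property. The satisfying assignments correspond bijectively to the computations $\gamma_0\vdash\gamma_1\vdash\dots\vdash\gamma_t$ in which all words have length $s$ and $\gamma_t$ is accepting. A finite automaton reading two words in lockstep can test whether they are configurations related by $\vdash$.

*A two-head automaton.* Let $\Gamma$ consist of the configuration letters, a separator $\#$, an end marker $\dashv$, and a rejecting letter $\bot$. Pad $\Gamma$ with unused letters to size $2^k$. Define a deterministic automaton $\mathcal A$ with two one-way heads, both starting at the beginning of the same word.

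Head 2 first reads one block and the following $\#$, checking that the block is an accepting configuration. Then heads 2 and 1 read one letter each in turn. They check that their blocks end together, and that the block of head 1 is a successor of the block of head 2. When head 2 reads $\dashv$, the automaton accepts if head 1 next reads $\#$ and this last comparison succeeds. Any violation, including the letter $\bot$, causes immediate rejection. No head reads beyond the first $\dashv$ or $\bot$.

For a suffix $\sigma$, let $A(\sigma)$ be the number of words $v\in\Gamma^{t(s+1)-1}$ such that $\mathcal A$ accepts $v\sigma$. Put $\sigma_1=\#\gamma_0{\dashv}$ and $\sigma_2=\bot$.

A word $v$ containing $\dashv$ is treated alike under both suffixes. If $v$ does not contain $\dashv$, then $v\sigma_2$ is rejected, and $v\sigma_1$ is accepted exactly when $v=\gamma_t\#\cdots\#\gamma_1$ describes an accepting computation from $\gamma_0$. So the number of satisfying assignments is $A(\sigma_1)-A(\sigma_2)$.

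*Words as numbers.* Encode each letter by $k$ bits. Then $\mathcal A$ becomes an automaton in which each non-halting state $q$ reads one bit $b$ with a specified head and moves to a state $q^{(b)}$.

Represent $v\sigma$ by the integer whose binary digits, from the least significant one, are the code of $v\sigma$ followed by a $1$. For fixed $\sigma\in\{\sigma_1,\sigma_2\}$, these integers form an interval $[x_0,x_1)$ whose endpoints are computable in polynomial time. A head whose unread part is $x$ reads $x\bmod2$ and leaves $\lfloor x/2\rfloor$. The leading $1$ is never read, so $x\ge2$ at every reading.

*The system.* Introduce a function $X_q$ for each state. For the halting states, put $X_{\rm acc}(n,m)=nm$ and $X_{\rm rej}(n,m)=1$. If $q$ reads with head 1, put

$$X_q(n,m)=1+X_{q^{(1)}}(\lfloor n/2\rfloor,m)+X_{q^{(0)}}(\lceil n/2\rceil,m)\quad(n\ge2),\qquad X_q(1,m)=1.$$

If $q$ reads with head 2, use the same equation in the second argument. With $q_0$ the initial state, put

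$$Z(n,m)=1+\frac1n\sum_{j=1}^{\min(n,m)-1}X_{q_0}(n-j,m-j).$$

This system does not depend on the formula. Induction gives $X_q\le2nm-1$, and hence $Z\le2nm$.

*Differences.* Write

$$\partial X(x,y)=X(x+1,y+1)-X(x+1,y)-X(x,y+1)+X(x,y).$$

When $x$ increases by one, $\lfloor x/2\rfloor$ changes only if $x$ is odd, and $\lceil x/2\rceil$ changes only if $x$ is even. In both cases the change is from $\lfloor x/2\rfloor$ to $\lfloor x/2\rfloor+1$. So for a state reading with head 1 and for $x\ge2$,

$$\partial X_q(x,y)=\partial X_{q^{(x\bmod2)}}(\lfloor x/2\rfloor,y),$$

and symmetrically for head 2. Also $\partial X_{\rm acc}=1$ and $\partial X_{\rm rej}=0$. Therefore, for $x\in[x_0,x_1)$, the value $\partial X_{q_0}(x,x)$ is $1$ if $\mathcal A$ accepts the word represented by $x$, and $0$ otherwise.

The function $U(n,m)=n(Z(n,m)-1)$ is integer-valued and satisfies $U(n+1,m+1)-U(n,m)=X_{q_0}(n,m)$. Applying $\partial$ and telescoping gives

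$$A(\sigma)=\partial U(x_1,x_1)-\partial U(x_0,x_0).$$

Evaluating $Z(n,m)$ with $p>\log_2(4n^2m)$ gives $U(n,m)$ with error below $\frac12$, and hence exactly. Thus sixteen evaluations of $Z$, at arguments of polynomial length, determine the number of satisfying assignments. ∎
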